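# On the quadratic forms of copositive Q-matrices

Claude

*Autonomous unpublished manuscript*

Pang showed that a copositive-plus matrix is a $Q$-matrix exactly when it is an $R_0$-matrix. His hypothesis involves only the quadratic form of the matrix, and we determine all the copositive forms that can replace it. For a symmetric copositive matrix $G$, every $Q$-matrix $M$ with $M+M^T=G$ is an $R_0$-matrix if and only if either $Gx$ and $Gy$ are linearly dependent for all nonnegative zeros $x,y$ of the form with $x^TGy=0$, or $G$ is of order four with zero diagonal. In particular, $Q$ and $R_0$ coincide for copositive matrices whose symmetric part has at most one negative eigenvalue.

*Key words:* Copositive Matrices, Flat Points, Linear Complementarity Problem, Q-Matrices.

## 1. Introduction

For a real $n\times n$ matrix $M$ and a vector $q$, the linear complementarity problem $(q,M)$ asks for a vector $z$ with

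$$w=q+Mz\ge 0,\qquad z\ge 0\qquad\text{and}\qquad z^Tw=0.$$

We write $M\in Q$ if this problem is solvable for all $q$, and $M\in R_0$ if $(0,M)$ has only the zero solution. We write $M\in R$ if $(te,M)$ has only the zero solution for each $t\ge0$, where $e$ is the vector of ones. Thus $R\subseteq R_0$, and $R\subseteq Q$ by Karamardian [6]. Following the work of Aganagic and Cottle [1] on $P_0$-matrices, Pang [9, Corollary 2, Theorems 8 and 11] obtained these results.

**Theorem.** *Let $M$ be copositive.*

(A) *If $M\in R_0$, then $M\in R$, and hence $M\in Q$.*

(B) *If $M\in Q$, then no nonzero solution $x$ of $(0,M)$ is a flat point, that is, satisfies $(M+M^T)x=0$.*

(C) *If $M$ is copositive-plus, then the conditions $M\in Q$, $M\in R$ and $M\in R_0$ are equivalent.*

Pang conjectured that all semi-monotone $Q$-matrices are in $R_0$. Jeter and Pye [5] disproved this, and Murthy, Parthasarathy and Ravindran [7] found a copositive counterexample. The conjecture holds for symmetric matrices (Gowda [3]) and for $n\le3$ (Parthasarathy, Ravindran and Kumar [10]). Further sufficient conditions and examples are given in [8].

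The hypothesis in (C) places no restriction on the skew-symmetric part of $M$. This suggests a question which does not seem to have been considered: which copositive quadratic forms force the equivalence in (C), whatever the skew-symmetric part? We answer it in Theorem 8. To do so, we assign to each zero of the form a rank, the flat zeros being those of rank zero. We strengthen (B) by excluding rank one as well. We then show that, apart from one family of order four, every copositive form with a zero of rank two or more is the form of a counterexample to Pang's conjecture.

## 2. Main results

We first fix the terminology. The *form* of $M$ is the symmetric matrix $G=M+M^T=(g_{kl})$. The matrix $M$, or equivalently $G$, is *copositive* if $x^TGx\ge0$ for all $x\ge0$. A *zero* of $G$ is a vector $0\ne x\ge0$ with $x^TGx=0$. Every nonzero solution of $(0,M)$ is a zero of $G$. A copositive matrix is *copositive-plus* if $Gx=0$ for every zero $x$. We call a symmetric copositive matrix *exceptional* if it has order four and zero diagonal.

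The unit vectors are denoted by $e_k$, the support of $x$ by $\operatorname{supp}x$, and the complement of an index set $\alpha$ by $\bar\alpha$. For a zero $x$ with support $\alpha$, put

$$N(x)=\{v: v_{\bar\alpha}=0,\ (Gv)_\alpha=0\}.$$

The *rank* of $x$ is the dimension of $\{Gv:v\in N(x)\}$. Equivalently, it is $\operatorname{rank}G_{\cdot\alpha}-\operatorname{rank}G_{\alpha\alpha}$, where $G_{\cdot\alpha}$ consists of the columns indexed by $\alpha$.

The first lemma collects standard facts on zeros (see [2, 4]).

**Lemma 1.** *Let $G$ be symmetric and copositive, and let $x$ be a zero with support $\alpha$.*

(a) *$Gx\ge0$, $(Gx)_\alpha=0$, and $G_{\alpha\alpha}$ is positive semi-definite. Hence a vector $v$ with $v_{\bar\alpha}=0$ lies in $N(x)$ if and only if $v^TGv\le0$.*

(b) *$N(x)$ is spanned by the zeros it contains, and $x$ has rank zero if and only if $Gx=0$.*

**Proof.** The vector $x$ minimizes the form over the nonnegative orthant, and the first and second order conditions give (a). If $v\in N(x)$ and $\varepsilon>0$ is small, then $x\pm\varepsilon v$ are zeros lying in $N(x)$. So the zeros span $N(x)$. Moreover $Gx\pm\varepsilon Gv\ge0$, so that $Gx=0$ implies $Gv=0$. ∎

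**Theorem 2.** *Let $M\in Q$ be copositive. Then every nonzero solution of $(0,M)$ has rank at least two.*

**Proof.** Let $x$ be such a solution, with support $\alpha$. Put $b=Gx$, so that $b\ge0$ and $b_\alpha=0$. If $b=0$, then $M^Tx=-Mx\le0$, and $(q,M)$ is infeasible whenever $q^Tx<0$. This is Pang's case.

Suppose then that $x$ has rank one. There is a vector $a\in N(x)$ such that $Gv=(a^Tv)b$ for all $v\in N(x)$. In particular $a^Tx=1$. For $z\ge0$, write $t=\sum_{k\notin\alpha}z_k$. We claim that for some constant $\lambda>0$,

$$z^TMz\ge(b^Tz)(a^Tz-\lambda t)\qquad\text{for all }z\ge0.\tag{1}$$

Consider the quadratic form $f(z)=\tfrac12z^TGz-(a^Tz)(b^Tz)$. For $v\in N(x)$ we have $v^TGv=0$, $b^Tv=0$ and $z^TGv=(a^Tv)(b^Tz)$. Thus $f(z+v)=f(z)$.

Decompose $z\ge0$ as $v+p+z'$, where $v\in N(x)$, the vector $p$ is supported in $\alpha$ and orthogonal to $N(x)$, and $z'\ge0$ is supported in $\bar\alpha$. By Lemma 1(a), there are positive constants $c$ and $C$, independent of $z$, such that

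$$f(z)=f(p+z')\ge c\|p\|^2-C(t\|p\|+t^2).$$

Hence there is a constant $\kappa>0$ such that $f(z)\ge0$ whenever $\|p\|\ge\kappa t$. For these $z$, inequality (1) holds with any $\lambda>0$. Put $\lambda=\kappa/\min_{k\in\alpha}x_k$. If $\|p\|<\kappa t$, then $z^*=\lambda tx+p+z'$ is nonnegative, with $a^Tz^*=\lambda t$ and $b^Tz^*=b^Tz$. Copositivity gives $f(z)=f(z^*)\ge-\lambda t\,b^Tz$, and (1) is proved.

Now let $q_\alpha=-a_\alpha$ and $q_k=\lambda+1$ for $k\notin\alpha$, and let $z$ solve $(q,M)$. Since $Mx\ge0$,

$$0\le x^T(q+Mz)=-1+b^Tz-z^TMx\le-1+b^Tz.$$

So $b^Tz\ge1$, and therefore $t>0$. With $\theta=a^Tz-\lambda t$, we have $0\le z^TMz=-q^Tz=\theta-t$. Thus $\theta>0$, and (1) yields $\theta-t\ge\theta$, which is impossible. ∎

We need two consequences. They are sufficient conditions of the kind studied in [8], and we claim no priority for them. The lower bound in the first is in [9, Proposition 7].

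**Corollary 3.** *Let $M\in Q$ be copositive. The support $\alpha$ of a nonzero solution $x$ of $(0,M)$ satisfies $2\le|\alpha|\le n-2$.*

**Proof.** The vectors of $N(x)$ are supported in $\alpha$, and their images under $G$ in $\bar\alpha$. So the rank of $x$ is at most $\min(|\alpha|,n-|\alpha|)$. ∎

**Proposition 4.** *Let $M\in Q$ have an exceptional form. Then $M\in R_0$.*

**Proof.** Here $m_{kk}=0$ and $m_{kl}+m_{lk}\ge0$ for all $k,l$. By Corollary 3, no unit vector solves $(0,M)$, so each column of $M$ has a negative entry.

Suppose that $x\ne0$ solves $(0,M)$. By the same corollary we may assume that its support is $\{1,2\}$, and then $m_{12}=m_{21}=0$. As $Mx\ge0$, the first two columns cannot be negative in the same row. We may therefore assume that $m_{41},m_{32}<0$. It follows that $m_{42},m_{31},m_{14},m_{23}>0$. These signs are preserved by the simultaneous interchanges $1\leftrightarrow2$ and $3\leftrightarrow4$, so we may also assume that $m_{34}\ge0$. The negative entry of the fourth column is then $m_{24}$.

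Let $z$ solve $(q,M)$ for $q=(-\varepsilon,0,1,1)^T$, where $\varepsilon>0$. From

$$w_1=-\varepsilon+m_{13}z_3+m_{14}z_4\ge0,\qquad w_2=m_{23}z_3+m_{24}z_4\ge0$$

we get $z_3>0$. From $0\le z^TMz=\varepsilon z_1-z_3-z_4$ we get $z_1>0$. Thus $w_1=w_3=0$, and the latter equation gives

$$m_{31}z_1+m_{32}z_2<0\le m_{31}x_1+m_{32}x_2.$$

Hence $z_2/z_1>x_2/x_1>0$. It follows in turn that $w_2=0$, $z_4>0$ and $w_4=0$. The same inequality, with $(Mx)_4\ge0$, gives $m_{41}z_1+m_{42}z_2\ge0$. So $w_4=0$ forces $|m_{43}|z_3\ge1$.

Finally, $w_1=w_2=0$ gives $\kappa z_3=\varepsilon$, where $\kappa=m_{13}-m_{14}m_{23}/m_{24}$. Therefore $0<\kappa\le\varepsilon|m_{43}|$. This cannot hold for every $\varepsilon>0$. ∎

We turn to the construction of counterexamples with a prescribed form. In [7], membership in $Q$ is obtained from a pair of equal rows. The next lemma is a variant of that idea, in which a linear dependence among the rows is required only on certain columns.

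**Lemma 5.** *Let $M$ be copositive, and let the solutions of $(0,M)$ be the nonnegative multiples of a vector $u\ne0$. Suppose that some vector $h$ with $\operatorname{supp}h\subseteq\operatorname{supp}u$ has components of both signs and satisfies*

$$(M^Th)_k=0\quad\text{whenever}\quad(Mu)_k=0.\tag{2}$$

*Then $M\in Q$.*

**Proof.** Fix $q$. Changing the sign of $h$ if necessary, assume that $h^Tq\ge0$, and choose $r$ with $h_r>0$. For $\varepsilon>0$, the matrix $M_\varepsilon=M+\varepsilon e_re_r^T$ is copositive. A solution $z$ of $(0,M_\varepsilon)$ has $z_r=0$, hence solves $(0,M)$, and hence vanishes because $u_r>0$. By part (A) of Pang's theorem, $(q,M_\varepsilon)$ has a solution $z^\varepsilon$.

If these solutions are bounded along some sequence $\varepsilon\downarrow0$, any limit point solves $(q,M)$. Otherwise, along a subsequence, $\|z^\varepsilon\|\to\infty$ and $z^\varepsilon/\|z^\varepsilon\|$ converges to a solution of $(0,M)$, which must be $u/\|u\|$. Put $w^\varepsilon=q+M_\varepsilon z^\varepsilon$. For small $\varepsilon$ in the subsequence, complementarity shows that $w^\varepsilon$ vanishes on $\operatorname{supp}u$ and that $z^\varepsilon$ vanishes on $\operatorname{supp}Mu$. By (2),

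$$0=h^Tw^\varepsilon=h^Tq+\varepsilon h_rz_r^\varepsilon>0.$$

So the second alternative does not occur. ∎

**Lemma 6.** *Let $G$ be symmetric and copositive, with a zero of rank at least two. Then there are zeros $x$ and $y$ such that $Gx$ and $Gy$ are linearly independent, $x+y$ is a zero, and the nonnegative vectors of $N(x+y)$ are exactly the nonnegative combinations of $x$ and $y$.*

**Proof.** Let $z$ be a zero of rank at least two, and consider the polytope

$$P=\{v\in N(z):v\ge0,\ e^Tv=1\}.$$

By Lemma 1(a), the linear function $\varphi(v)=e^TGv$ is nonnegative on $P$, and it is positive exactly where $Gv\ne0$. Each vertex can be joined to the face maximizing $\varphi$ by an edge path along which $\varphi$ does not decrease, and the graph of that face is connected. Hence the vertices with $Gv\ne0$ induce a connected graph. By Lemma 1(b), their images under $G$ span a space of dimension at least two. So two adjacent vertices $x$ and $y$ have independent images.

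The vector $x+y$ is a zero, and $N(x+y)\subseteq N(z)$ by Lemma 1(a). The points of $P$ lying in $N(x+y)$ are those supported in $\operatorname{supp}(x+y)$. They form the smallest face containing $\frac12(x+y)$, which is the edge joining $x$ and $y$. ∎

**Theorem 7.** *Let $G$ be symmetric, copositive and not exceptional. If $G$ has a zero of rank at least two, then there is a matrix $M\in Q$ with form $G$ for which the solution set of $(0,M)$ is a half-line. In particular, $M\notin R_0$.*

**Proof.** Take $x$ and $y$ as in Lemma 6. The vectors $Gx$ and $Gy$ are nonnegative and independent, so there are indices $i,j$ with $(Gx)_i(Gy)_j>(Gx)_j(Gy)_i$. After multiplying $y$ by a positive number, we may assume that

$$(Gx)_i>(Gy)_i\ge0,\qquad(Gy)_j>(Gx)_j\ge0.\tag{3}$$

Put $u=x+y$, $h=x-y$ and $\alpha=\operatorname{supp}u$. Then $i,j\notin\alpha$, and $N(u)$ is spanned by $x$ and $y$.

There is an index $r$ with $x_r>0=y_r$. Otherwise $y-\varepsilon x$ would be nonnegative for small $\varepsilon>0$, contrary to Lemma 6. Similarly, there is an index $s$ with $y_s>0=x_s$. In particular, $h$ has components of both signs. Let

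$$\beta=\alpha\setminus\{r,s\},\qquad\gamma=\bar\alpha\setminus\{i,j\}.$$

A vector of $N(u)$ which vanishes at $r$ and $s$ is zero. By Lemma 1(a), $G_{\beta\beta}$ is therefore positive definite.

We now construct $M$. Its diagonal is that of $\frac12G$, and whenever an entry $m_{kl}$ is prescribed, it is understood that $m_{lk}=g_{kl}-m_{kl}$. Let $M_{\alpha\alpha}=\frac12G_{\alpha\alpha}$, and for $k\notin\alpha$ let

$$m_{rk}=\xi_k/x_r,\qquad m_{sk}=\eta_k/y_s,\qquad m_{lk}=0\quad(l\in\beta).$$

Here

$$\xi_k=\eta_k=c_k:=\tfrac12(Gu)_k>0\qquad\text{for }k=i,j.$$

The numbers $\xi_k,\eta_k$ for $k\in\gamma$ and the off-diagonal entries of $M_{\bar\alpha\bar\alpha}$ will be chosen later. For any such choice, the vectors $Mx$, $My$, $M^Tx$ and $M^Ty$ vanish on $\alpha$, while for $k\notin\alpha$,

$$(M^Tx)_k=\xi_k,\quad(M^Ty)_k=\eta_k,\quad(Mx)_k=(Gx)_k-\xi_k,\quad(My)_k=(Gy)_k-\eta_k.\tag{4}$$

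In particular, $Mu$ and $M^Th$ vanish outside $\gamma$.

Let $z$ solve $(0,M)$, and put $w=Mz$, $a=z_r/x_r$ and $b=z_s/y_s$. Let $v$ agree with $z-ax-by$ on $\alpha$ and vanish elsewhere. Then $v$ is supported in $\beta$, and $w_\beta=\frac12G_{\beta\beta}v_\beta$. By complementarity,

$$\tfrac12v^TGv=v_\beta^Tw_\beta=-(ax+by)_\beta^Tw_\beta\le0.$$

Hence $v=0$, and we obtain

$$z_\alpha=(ax+by)_\alpha,\qquad x_rw_r=\sum_{k\notin\alpha}\xi_kz_k,\qquad y_sw_s=\sum_{k\notin\alpha}\eta_kz_k.\tag{5}$$

If $z_{\bar\alpha}=0$, then $w_k=\frac12(a-b)(Gh)_k$ for $k=i,j$, and (3) forces $a=b$. Thus

$$\text{every solution of }(0,M)\text{ with }z_{\bar\alpha}=0\text{ is a multiple of }u.\tag{6}$$

It remains to eliminate the other solutions. Write $\sigma=c_iz_i+c_jz_j$.

*Case 1: $\gamma$ is not empty.* Let $M_{\gamma\gamma}=\frac12G_{\gamma\gamma}$, and let $\mu$ be the largest absolute value of its entries. For $k\in\gamma$, put

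$$\xi_k=-1,\qquad\eta_k=(Gy)_k,\qquad m_{ki}=-(\mu+1)c_i,\qquad m_{kj}=-(\mu+1)c_j.$$

These choices determine the number

$$K=\tfrac12(2\mu+1)(Gh)_i+\max_{k\in\gamma}|m_{ik}|.$$

Finally put $m_{ij}=-T$, where $T>Kc_j$. By (4), $(Mx)_k\ge1$ and $(My)_k=0$ for $k\in\gamma$. So $u$ solves $(0,M)$, and (2) holds.

Suppose that a solution $z$ has $z_{\bar\alpha}\ne0$, and let $\tau=\sum_{k\in\gamma}z_k$. By (5), $x_rw_r=\sigma-\tau$. Hence $\tau\le\sigma$ and $\sigma>0$. For $k\in\gamma$ we have

$$w_k=a(Mx)_k-(\mu+1)\sigma+(M_{\gamma\gamma}z_\gamma)_k,$$

and the last term is at most $\mu\sigma$ in absolute value. Therefore

$$a-(2\mu+1)\sigma\le w_k\le a(Mx)_k-\sigma.\tag{7}$$

The second inequality shows that $a>0$, so that $\operatorname{supp}x\subseteq\operatorname{supp}z$. Since $z$ is a zero, Lemma 1(a) gives $x^TGz=0$. As $Gx\ge0$ and $(Gx)_i>0$, it follows that $z_i=0$.

Also $z_r>0$, so $w_r=0$ and $\tau=\sigma=c_jz_j>0$. Thus $w_k=0$ for some $k\in\gamma$, and (7) gives $a\le(2\mu+1)\sigma$. But then

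$$w_i=\tfrac12(a-b)(Gh)_i-Tz_j+\sum_{k\in\gamma}m_{ik}z_k\le(Kc_j-T)z_j<0,$$

which is impossible. By (6) and Lemma 5, $M$ has the required properties.

*Case 2: $\gamma$ is empty.* The roles of $(x,r,i)$ and $(y,s,j)$ can be interchanged, so we may assume that $g_{ii}\ge g_{jj}$. Put $m_{ij}=-T$, where $T>|g_{ij}|$. Then $m_{ij}<0<m_{ji}$, $Mu=0$ and $M^Th=0$.

Suppose that a solution $z$ has $z_{\bar\alpha}\ne0$. By (5), $x_rw_r=y_sw_s=\sigma>0$, so $a=b=0$ and $z_\alpha=0$. If $z_i>0$, then $w_j>0$ and so $z_j=0$. If $z_i=0$, then $w_i=-Tz_j<0$, which is impossible. Thus $z$ is a positive multiple of $e_i$, and this requires $g_{ii}=0$. If $g_{ii}>0$, the proof is therefore completed by (6) and Lemma 5.

Suppose finally that $g_{ii}=g_{jj}=0$. If $\beta$ were empty, then $n=4$, and $x$ and $y$ would be multiples of $e_r$ and $e_s$. This would make $G$ exceptional. So we can choose $l\in\beta$ and put

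$$p=e_l-\frac{x_l}{x_r}e_r-\frac{y_l}{y_s}e_s,\qquad L=e_ip^T-pe_i^T,\qquad M_\varepsilon=M+\varepsilon L.$$

The matrix $L$ is skew-symmetric, and $Lx=Ly=0$. Hence $M_\varepsilon$ has form $G$, $M_\varepsilon u=0$ and $M_\varepsilon^Th=0$. By Lemma 5, it suffices to show that for small $\varepsilon>0$, every solution of $(0,M_\varepsilon)$ is a multiple of $u$.

If this fails, there are solutions $z^\varepsilon$ of unit length, none a multiple of $u$, which converge along a sequence $\varepsilon\downarrow0$. Their limit solves $(0,M)$, so it is $u/\|u\|$ or $e_i$. Let $z=z^\varepsilon$ for a small $\varepsilon$ in this sequence.

If the limit is $u/\|u\|$, then $z_\alpha>0$. Lemma 1(a) gives $u^TGz=0$, whence $z_i=z_j=0$. So $z\in N(u)$ and $Lz=0$. Thus $z$ solves $(0,M)$, and by (6) it is a multiple of $u$, contrary to its choice.

If the limit is $e_i$, then $z_r=z_s=z_j=0$, because $m_{ri}$, $m_{si}$ and $m_{ji}$ are positive. So $z=z_ie_i+v$, with $z_i>0$ and with $v\ge0$ supported in $\beta$. Since $e_i$ is a zero, $Ge_i\ge0$, and $0=z^TGz\ge v^TGv$. Hence $v=0$. But then $(M_\varepsilon z)_l=-\varepsilon z_i<0$, which is again impossible. ∎

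These results together give the classification.

**Theorem 8.** *Let $G$ be symmetric and copositive. The following are equivalent:*

(A) *the classes $Q$, $R$ and $R_0$ coincide among the matrices $M$ with $M+M^T=G$;*

(B) *either $G$ is exceptional, or all its zeros have rank at most one; and*

(C) *either $G$ is exceptional, or $Gx$ and $Gy$ are linearly dependent whenever $x$ and $y$ are zeros with $x^TGy=0$.*

**Proof.** Under (B), every $Q$-matrix with form $G$ is in $R_0$, by Theorem 2 and Proposition 4. Together with part (A) of Pang's theorem, this gives (A). Theorem 7 shows that (A) implies (B), and Lemma 6 shows that (C) implies (B). Finally, let $x$ and $y$ be zeros with $x^TGy=0$. Then $x+y$ is a zero, and $x,y\in N(x+y)$ by Lemma 1(a). So (B) implies (C). ∎

**Remark.** The exception cannot be omitted: the form with $z^TGz=2(z_1z_3+z_2z_4)$ has the zero $e_1+e_2$ of rank two. Also, for copositive-plus matrices Pang has a fourth equivalent condition, namely that $Mz>0$ for some $z\ge0$. It cannot be added to (A). The matrix $\left(\begin{smallmatrix}0&2\\1&0\end{smallmatrix}\right)$ satisfies it and is not in $R_0$, although all zeros of its form have rank one.

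**Remark.** As an illustration of Theorem 7, let $G$ be twice the Horn matrix, and take $x=e_1+e_2$ and $y=e_2+e_3$. Then $Gx=4e_4$ and $Gy=4e_5$. Case 2 with $T=3$ produces the copositive $Q$-matrix

$$M=\begin{pmatrix}1&-1&1&2&2\\-1&1&-1&0&0\\1&-1&1&2&2\\0&2&-4&1&-3\\-4&2&0&1&1\end{pmatrix},$$

for which $(1,2,1,0,0)^T$ solves $(0,M)$.

**Corollary 9.** *Let $M$ be copositive. Suppose that $M+M^T$ has at most one negative eigenvalue, or at most one positive eigenvalue, or only finitely many zeros up to scaling. Then the conditions $M\in Q$, $M\in R$ and $M\in R_0$ are equivalent.*

**Proof.** Otherwise, Theorem 8 provides zeros $x$ and $y$ with $x^TGy=0$ and with $Gx$, $Gy$ independent. The vectors $x+ty$, $t\ge0$, are then pairwise nonproportional zeros. Moreover, each nonzero $v$ in the plane spanned by $x$ and $y$ satisfies $v^TGv=0$ and $Gv\ne0$. Such a vector has nonzero projections on both the positive and the negative spectral subspaces of $G$. Each of these subspaces therefore has dimension at least two, and all three hypotheses fail. ∎

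**Remark.** The bounds on the eigenvalues are sharp. With blocks of order two, the nonnegative matrix $G=\left(\begin{smallmatrix}0&I\\I&I\end{smallmatrix}\right)$ has two eigenvalues of each sign and satisfies the hypotheses of Theorem 7.

Our last result shows that no copositive counterexample to Pang's conjecture is stable under perturbation.

**Corollary 10.** *Let $M$ be copositive. The following are equivalent:*

(A) *$M\in R_0$;*

(B) *every matrix sufficiently close to $M$ is in $Q$; and*

(C) *every copositive matrix sufficiently close to $M$ is in $Q$.*

**Proof.** A matrix $M'$ lies outside $R$ exactly when $(te,M')$ has a solution $z$ with $e^Tz=1$ for some $t\ge0$. In that case $t=-z^TM'z$, so compactness of the simplex shows that the complement of $R$ is closed. Since $M\in R_0$ implies $M\in R$, and $R\subseteq Q$, condition (A) implies (B). Clearly (B) implies (C).

Suppose that $x\ne0$ solves $(0,M)$. For every $\varepsilon>0$, the matrix

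$$M_\varepsilon=M+\varepsilon\left(I-\frac{xx^T}{x^Tx}\right)$$

is copositive, and $x$ solves $(0,M_\varepsilon)$. The only zeros of the form of $M_\varepsilon$ are the positive multiples of $x$. By Lemma 1(b), $x$ has rank at most one for this form, and so $M_\varepsilon\notin Q$ by Theorem 2. Hence (C) implies (A). ∎
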